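# The Price of Neighbor Selection in Asymmetrically Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Decentralized Federated Learning (DFL) lets each client choose whom it sends to, because the Push-Sum protocol removes the resulting bias. DFedSGPSM-S (Li et al., 2023) uses this freedom to send to the peers whose losses differ most, with the aim of stabilizing training. We ask what the freedom costs, and find that this rule is the worst possible use of it, up to a constant factor.

Suppose each of $n$ clients has $q$ out-links, of which $b\ge 2$, counting its self-loop, form a prescribed backbone. On a least-squares problem with identically distributed data, the largest learning rate that is safe for every choice of the remaining links is $\Theta(n^{-\log_b(q/b)})$. Above this order, loss-driven selection collapses the network onto a few moving hubs and diverges almost surely, whatever the backbone. Without a backbone it diverges even at exponentially small learning rates, whereas uniform selection is stable at polynomially small ones.

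We then balance the selection kernel. The balanced rule is stable at learning rates independent of $n$ and achieves linear speedup on non-convex objectives.

## 1 Introduction

In DFL, clients train a common model by exchanging parameters with peers. A symmetric topology requires every exchange to be mutual. An asymmetric topology does not, provided that each client also maintains a Push-Sum weight $w_i$ and divides its parameters by it (Kempe et al., 2003; Assran et al., 2019).

Li et al. (2023) combine Push-Sum with local steps, local momentum and Sharpness-Aware Minimization (SAM) in DFedSGPSM. In the variant DFedSGPSM-S, client $i$ selects client $j$ with probability proportional to $e^{|f_i-f_j|}$, where $f_i$ and $f_j$ are their current losses. They argue that this improves consistency and stability. Their theorem, however, assumes a well-connected sequence of graphs and restricts the learning rate through a lower bound on the weights. Under neighbor selection, the graphs and weights are themselves produced by training. This raises a question:

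> *How much learning rate must be given up so that clients may choose their out-neighbors, and how much does the loss-driven rule give up?*

The answer comes from a feedback loop. When losses are far apart, every client selects the same few extreme peers. These hubs absorb the weight, so the other clients train with a large effective learning rate $\eta/w_i$. They overshoot, and the losses move further apart. An overshooting client may become a hub and recover, but only a few can do so in each round.

The paper makes three contributions.

- **Almost sure divergence.** Loss-driven selection diverges from every initialization once the learning rate exceeds a threshold that vanishes with $n$. For the original rule, this threshold is exponentially small. Selection by model distance fails in the same way.
- **A sharp price.** With an exponential graph as backbone, every selection rule is stable up to a constant multiple of that threshold. Thus no backbone is better, and no rule is worse than the loss-driven one, by more than a constant factor.
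- **A safe version.** After balancing, the kernel $e^{|f_i-f_j|}$ contracts disagreement at a rate independent of $n$ and of the losses. This gives a non-convex rate with leading term $\mathcal O(1/\sqrt{nKT})$ for $T$ rounds of $K$ local steps, without assuming connectivity or bounded gradients.

## 2 Related Work

Three lines of work bear on the question.

**Push-Sum optimization.** Nedić & Olshevsky (2015) and Assran et al. (2019) analyze gradient-push under uniform connectivity. Rezaeinia et al. (2017) treat Push-Sum on random graphs, and Nguyen & He (2026) design graphs to optimize a convergence bound. Liang et al. (2023) construct a digraph with a constant spectral gap and exponentially skewed weights, and prove lower bounds in terms of this skewness. Wang et al. (2026) construct time-varying networks on which Push-Pull loses its linear speedup. The moving star of Avin et al. (2008) slows a random walk exponentially. These bad networks are designed in advance. Ours resembles a moving star, but the learning algorithm creates it.

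**State-dependent communication.** Greedy gossip (Üstebay et al., 2010) averages with the most dissimilar neighbor. Verma et al. (2022) prove that such *maximal dissent* schemes converge almost surely for convex objectives with bounded subgradients and diminishing steps. Their mixing matrices are doubly stochastic. Dissimilarity also guides topology in recent DFL methods (Cox et al., 2026), and Du & Wai (2026) adapt edge weights on a given digraph.

**Learning rates in DFL.** Vogels et al. (2022) use random quadratics to compare doubly stochastic topologies by the learning rates they allow. We adopt the same kind of test. Koloskova et al. (2020) derive non-convex rates from an expected contraction of disagreement, and the last part of our analysis follows their method.

The closest works are Li et al. (2023), who propose the rule without analyzing the graphs it generates, and Verma et al. (2022), whose guarantees need double stochasticity. To our knowledge, no stability threshold was previously known for Push-Sum with state-dependent links.

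## 3 Methodology

### 3.1 Notations and preliminary

There are $n$ clients, each sending to $k\ge1$ others. Put $q=k+1$ and assume $n>2k$. The learning rate $\eta>0$ is constant. Each round has $K\ge1$ local steps, with momentum $\alpha\in[0,1)$ and SAM radius $\rho\ge0$. Define
$$c_{j,l}=1+\alpha+\dots+\alpha^{j-1-l}\quad(l<j),\qquad \kappa=\sum_{l=0}^{K-1}c_{K,l}\in\Big[K,\frac K{1-\alpha}\Big].$$
A bar over a client-indexed variable denotes its average over clients. For $y\in\mathbb R^n$, let $G(y)=\prod_i|y_i|^{1/n}$.

### 3.2 Problem setup

The clients minimize $f=\frac1n\sum_if_i$ on $\mathbb R^d$, where $f_i(z)=\mathbb E F_i(z;\varepsilon)$. Samples are independent across clients and steps.

We study stability on the following **test problem**. Here $d=1$, and all clients have
$$F(z;A,\xi)=\tfrac12Az^2-\xi z,\qquad A\sim\mathrm{Unif}[\tfrac12,1],\quad \xi\sim\mathcal N(0,1),$$
with $A$ and $\xi$ independent. Up to a term free of $z$, this is least squares with feature $\sqrt A$ and label $\xi/\sqrt A$. Every sample loss is $1$-smooth and strongly convex, and $f_i(z)=\frac38z^2$.

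### 3.3 Directed communication network

Let $N^t_{ji}$ count the links from $i$ to $j$ in round $t$. Each client has $q$ out-links, of two kinds.

- Its $b$ **backbone links**, with $1\le b\le k$, go to distinct clients and include the self-loop. They are fixed before the round's samples are drawn. They may be random and may depend on the whole past. Their matrix is $B^t$.
- Its $q-b$ **free links** go to further distinct clients and are chosen after local training.

The setting of Li et al. is $b=1$.

### 3.4 DFedSGPSM with neighbor selection

**Algorithm 1.** Start from a common $x_i^0=x^0$ and $w_i^0=1$. In round $t$:

1. Client $i$ sets $z_0=z_i^t:=x_i^t/w_i^t$, $v_0=0$ and $\gamma=\eta/w_i^t$.
2. For $j=0,\dots,K-1$, it draws a sample $\varepsilon_j$, computes $\hat g_j=\nabla F_i(z_j;\varepsilon_j)$, and sets, with $0/0=0$,
$$g_j=\nabla F_i\big(z_j+\rho\,\hat g_j/\|\hat g_j\|;\varepsilon_j\big),\quad v_{j+1}=\alpha v_j+g_j,\quad z_{j+1}=z_j-\gamma v_{j+1}.$$
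3. It records $Z_i^t=z_K$, $X_i^t=w_i^tZ_i^t$ and the score $\ell_i^t=f_i(Z_i^t)$.
4. The free links are chosen. Then $x^{t+1}=N^tX^t/q$ and $w^{t+1}=N^tw^t/q$.

This is DFedSGPSM in de-biased coordinates. We always have $\sum_iw_i^t=n$ and
$$z_j=z_0-\gamma\sum_{l<j}c_{j,l}\,g_l. \tag{1}$$

**Loss-driven selection.** Client $i$ draws its free links one at a time. A client is *available* if $i$ does not yet link to it. An available client $j$ is drawn with probability proportional to $e^{\beta|\ell_i-\ell_j|}$, where $\beta\in(0,\infty]$ and $\beta=\infty$ means greedy choice.

The case $b=\beta=1$ is DFedSGPSM-S. Li et al. specify the selection probabilities; drawing without replacement and scoring after local training are our conventions. On the test problem, **distance-driven selection** is the same rule with score $\ell_i=Z_i$. **Uniform selection** is the case $\beta=0$.

The **hubs** of a round are the $k$ clients with the highest scores and the $k$ with the lowest. In a **hub round**, every free link ends at a hub.

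**Balanced selection.** We propose the following replacement, which needs no backbone. Fix $\beta<\infty$ and $1\le s\le k$.

1. Form $E_{ij}=e^{\beta|\ell_i-\ell_j|}$. Since $E$ is positive and symmetric, there is a positive diagonal matrix $D$ such that $S=DED$ is doubly stochastic (Sinkhorn, 1964).
2. Draw $k$ independent permutation matrices $\Pi_r$, of which $s$ have mean $S$ and the rest are uniform. This is possible because every doubly stochastic matrix is a mixture of permutation matrices (Birkhoff, 1946).
3. Set $N^t=I+\sum_r\Pi_r$, counting repeated links with multiplicity.

The original rule already gives every client all the losses. Balancing needs, in addition, a shared random seed and some local computation. The graph remains directed, and $w_i^t\equiv1$.

## 4 Convergence Analysis

The following assumptions are used only in the non-convex results, Theorem 3(b) and Corollary 2. All proofs are in the Appendix.

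**Assumption 1 (Smoothness).** Every $F_i(\cdot\,;\varepsilon)$ has an $L$-Lipschitz gradient, and $\Delta=f(x^0)-\inf f<\infty$.

**Assumption 2 (Bounded variance).** $\nabla F_i(z;\varepsilon)$ has mean $\nabla f_i(z)$ and variance at most $\sigma_l^2$.

**Assumption 3 (Bounded heterogeneity).** $\frac1n\sum_i\|\nabla f_i(z)-\nabla f(z)\|^2\le\sigma_g^2$ for all $z$.

Proving divergence presents three difficulties. First, the graph depends on the iterates, so the dynamics are not a product of independent matrices. Second, large messages of opposite signs may cancel. Third, near-ties among the scores may spread the links and restore the weights. We handle the first two by tracking the geometric mean $G(x^t)$. For the third, we show that a client selected through a near-tie receives a message so large that it leaves the tie.

Call the algorithm **stable** if $\max_i|z_i^t|$ is bounded in probability, uniformly in $t$. Since $|\bar x^t|\le\max_i|z_i^t|$, divergence of $\bar x^t$ excludes stability. Define
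$$\delta_n=\begin{cases}n^{-\theta},\quad \theta=\log_b(q/b),& b\ge2,\\[2pt] n\,q^{-n/(4k)},& b=1.\end{cases}$$

**Theorem 1 (Divergence).** *There is a constant $C_*$, depending only on $k$ and $\rho$, with the following property. Run Algorithm 1 on the test problem with loss-driven or distance-driven selection, any backbone, and any $K$, $\alpha$, $x^0$ and $\beta>0$. If $\eta\ge C_*\delta_n$, then almost surely*
$$\liminf_{t\to\infty}\frac1t\log|\bar x^t|>0,$$
*and the fraction of rounds that are hub rounds tends to one.*

For $b\ge2$, put $m=\lceil\log_bn\rceil$. The **exponential backbone** links $i$ to $i+jb^{\,t\bmod m}\pmod n$ for $0\le j<b$. If targets coincide, the spare links are placed arbitrarily. This is the base-$b$ version of the graph used by Assran et al. (2019).

**Theorem 2 (Stability).** *Algorithm 1 is stable on the test problem in each of the following cases.*

*(a) The backbone is exponential, the free links are chosen by an arbitrary rule, and $\eta\le n^{-\theta}/(2q\kappa)$.*

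*(b) Selection is uniform, $b=1$, $n\ge n_0(k)$, and $\eta\le n^{-C}/\kappa$ for a constant $C=C(k,K)$.*

*(c) Selection is balanced and $\eta\le1/(2\kappa)$.*

For a given backbone and rule, let $\eta^*$ be the supremum of those $\eta_0\ge 0$ such that every learning rate in $(0,\eta_0]$ is stable.

**Corollary 1 (The price of selection).** *Fix $k,K,\alpha,\rho,\beta$ and $2\le b\le k$. As $n\to\infty$,*
$$\sup_{\text{backbones}}\ \inf_{\text{rules}}\ \eta^*=\Theta(n^{-\theta})\qquad\text{and}\qquad\sup_{\text{backbones}}\eta^*_{\text{loss-driven}}=\Theta(n^{-\theta}).$$
*For $b=1$, we have $\eta^*_{\text{loss-driven}}\le e^{-\Omega(n)}$, while $\eta^*_{\text{uniform}}\ge n^{-\mathcal O(1)}$.*

**Remark 1.** With $k=10$, leaving one, five or nine links free gives $\theta\approx0.04$, $0.34$ or $2.46$. Even one loss-driven link per client rules out a learning rate independent of $n$. Connectivity does not prevent this, since the exponential backbone connects all clients in every $m$ consecutive rounds. The results include Stochastic Gradient Push, which is the case $K=1$, $\alpha=\rho=0$.

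**Remark 2.** The test problem has unbounded gradients and gradient variance, so Theorem 1 does not contradict the theorem of Li et al. It also does not predict failure in their experiments, which use a decaying learning rate for at most 500 rounds. Our constants are not optimized, and from a small initialization the proof gives no useful bound on when growth begins. For $b=1$ we do not determine whether $\eta^*_{\text{loss-driven}}$ is positive.

For balanced selection, put
$$\lambda=\frac{q+s\max(s-3,0)}{q^2},\qquad p=1-\sqrt\lambda\ \ge\ \min\Big(\frac14,\frac2q\Big).$$

**Theorem 3 (Balanced selection).**

*(a) For every vector of scores and every $y\perp\mathbf 1$, we have $\mathbb E\|N y/q\|^2\le\lambda\|y\|^2$.*

*(b) Under Assumptions 1–3, if $h:=\eta\kappa\le p/(16L)$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{4\Delta}{hT}+\frac{11Lh\sigma_l^2}{nK}+\frac{120L^2h^2}{p^2}\Big(\frac{\sigma_l^2}K+\sigma_g^2\Big)+7L^2\rho^2 .$$

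**Corollary 2.** *Let $\sigma^2=\sigma_l^2/K+\sigma_g^2$, and take*
$$h=\min\Big\{\frac p{16L},\Big(\frac{\Delta nK}{L\sigma_l^2T}\Big)^{1/2},\Big(\frac{\Delta p^2}{L^2\sigma^2T}\Big)^{1/3}\Big\},\qquad \rho=\mathcal O\Big(\frac1{L\sqrt T}\Big).$$
*Then the bound in Theorem 3(b) is*
$$\mathcal O\Big(\sigma_l\sqrt{\frac{L\Delta}{nKT}}+\Big(\frac{L\Delta\sigma}{pT}\Big)^{2/3}+\frac{L\Delta}{pT}+\frac1T\Big).$$

**Remark 3.** For $s\le3$ we have $\lambda=1/q$, which is the exact factor for uniform permutations. So up to three loss-driven links never worsen this contraction, even if the losses say nothing about the models. The factor is optimal up to $1/n$. Indeed, for $y=e_1-\mathbf 1/n$, every doubly stochastic $P$ with at most $q$ nonzero entries per column has $\|Py\|^2\ge1/q-1/n$.

## 5 Conclusion

Push-Sum removes the bias of freely chosen links, but it does not make them stable. With $b\ge2$ of $q$ links prescribed, the safe learning rate has order $n^{-\log_b(q/b)}$, and seeking dissimilar peers attains this worst case. The cause is that all senders prefer the same receivers. Balancing the kernel keeps the preference for dissimilar peers and removes the dependence on $n$.

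## A Appendix

Sections A.1–A.3 concern the test problem. Let $\mathcal F_t$ contain everything determined before the samples of round $t$, including $B^t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Given $\mathcal F_t$, the variables $X_1^t,\dots,X_n^t$ are independent. Define the $\mathcal F_t$-measurable scale
$$a_i^t=\max\big\{(\eta/w_i^t)^K|x_i^t|,\ \eta\big\}.$$
We drop the index $t$ when the round is clear.

### A.1 Local training

On the test problem, $g_j=A_j(z_j+\rho\chi_j)-\xi_j$, where $\chi_j=\operatorname{sign}(A_jz_j-\xi_j)\in\{\pm1\}$ almost surely.

**Lemma 1.** *Let $e=\rho+\max_j|\xi_j|$. Then $|z_K|\le(1+\gamma\kappa)^K(|z_0|+e)$. If $\gamma\kappa\le\frac12$, then also*
$$|z_K|\le(1-\gamma\kappa/4)|z_0|+(1+\gamma\kappa)^Ke .$$

*Proof.* Write $g_j=A_jz_j+e_j$, where $|e_j|\le e$. By (1), the quantity $e+\max_{l\le j}|z_l|$ grows by a factor of at most $1+\gamma\kappa$ per step. This gives the first bound.

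Now regard the $e_j$ as given inputs. By linearity, $z_j=\mu_jz_0+z_j'$, where $\mu_j$ solves (1) from $\mu_0=1$ with zero inputs, and $z_j'$ solves it from $z_0'=0$. The first bound gives $|z_K'|\le(1+\gamma\kappa)^Ke$. If $\gamma\kappa\le\frac12$, induction gives $\mu_j\in[\frac12,1]$. Hence $A_j\mu_j\ge\frac14$ and $\mu_K\le1-\gamma\kappa/4$. ∎

**Lemma 2.** *Let $C_0=8^K\sqrt{1+\rho}$. For every real $u$,*
$$\mathbb E_t|X_i-u|^{-1/2}\le C_0\,a_i^{-1/2}.$$
*By independence, $u$ may also depend on $\mathcal F_t$ and on the other clients' samples.*

*Proof.* If a random variable $Y$ has density at most $2$, then for all $r\neq0$ and $u$,
$$\mathbb E|rY-u|^{-1/2}\le2|r|^{-1/2}\int_{-1/4}^{1/4}|y|^{-1/2}dy=4|r|^{-1/2}. \tag{2}$$
This applies to every $A_j$ and $\xi_j$.

Freeze a sign vector $\chi\in\{\pm1\}^K$, and let $z_j^\chi$ be the resulting iterates. Put $M_j=\sup_u\mathbb E_t|z_j^\chi-u|^{-1/2}$. By (1), $z_{j+1}^\chi$ is affine in $A_j$ with slope $-\gamma(z_j^\chi+\rho\chi_j)$. It is also affine in $\xi_j$ with slope $\gamma$. Integrating first over one of these variables, (2) gives
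$$M_{j+1}\le4\gamma^{-1/2}M_j\ \ (j\ge1),\qquad M_K\le4\gamma^{-1/2},\qquad M_1\le\frac{4\gamma^{-1/2}}{\max(|z_0+\rho\chi_0|,1)^{1/2}} .$$
Since $\max(|z_0+\rho\chi_0|,1)\ge|z_0|/(1+\rho)$, we obtain
$$M_K\le4^K\sqrt{1+\rho}\,\max(\gamma^K|z_0|,\gamma)^{-1/2}.$$
The true $z_K$ equals one of the $2^K$ variables $z_K^\chi$. Sum over $\chi$ and rescale by $w_i$. ∎

### A.2 Divergence

**Lemma 3 (Hubs form).** *Fix $T\ge2$. There are $C$ and $c\in(0,\frac12]$, depending only on $T,n,k,K,\alpha,\rho,\beta,\eta$, such that the following holds. If $\max_i|x_i^t|\ge R>0$, then with conditional probability at least $1-CR^{-c}$:*

- *at most $n$ of the rounds $t+1,\dots,t+T-1$ fail to be hub rounds;*
- *$G(x^{t+T})\ge R^c$ and $|\bar x^{t+T}|\ge R^c$.*

*Proof.* Shift time so that $t=0$. The starting state is then arbitrary, with positive weights summing to $n$. Call a round *$\epsilon$-regular* if it has the following three properties.

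- **(R1)** $|X_i+\sum_{j\in J}X_j|\ge\epsilon a_i$ for all $i$ and all sets $J\not\ni i$. Also $|X_i\pm(w_i/w_j)X_j|\ge\epsilon a_i$ for all $j\ne i$.
- **(R2)** Every sample has $|\xi|\le1/\epsilon$.
- **(R3)** Whenever $i$ draws $j$, each available $j'$ satisfies $|\ell_i-\ell_{j'}|\le|\ell_i-\ell_j|+1/\epsilon$.

By Lemma 2 and Markov's inequality, each inequality in (R1) fails with probability at most $C_0\sqrt\epsilon$. Each draw violates (R3) with probability at most $ne^{-\beta/\epsilon}$. Together with the Gaussian tail, this shows that rounds $0,\dots,T-1$ are all regular with probability at least $1-C\sqrt\epsilon$. We work on this event.

Write $U\gtrsim U'$, or $U'\lesssim U$, if $U\ge\epsilon^{C'}U'$ for all sufficiently small $\epsilon$. Here $C'$ and the smallness threshold depend only on the listed parameters. Recall that $w_i\le n$ and $a_i\ge\eta$. We need three estimates.

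First, if $i$ links to $j$ in round $t$, where $j=i$ is allowed, then (R1) gives
$$a_j^{t+1}\gtrsim|x_j^{t+1}|\gtrsim a_i^t\gtrsim1. \tag{3}$$

Second, (R1) gives $|Z_i|\gtrsim a_i$ and $|Z_i\pm Z_j|\gtrsim a_i$. For either score, $\frac38Z^2$ or $Z$, it follows that
$$|\ell_i|\gtrsim a_i,\qquad|\ell_i-\ell_j|\gtrsim a_i\quad(j\ne i). \tag{4}$$

Third, consider a round $t\ge1$, and put $\gamma=\eta/w_i$. We have $\gamma\gtrsim1$ and, by (3), $|x_i|\gtrsim1$. Lemma 1 and (R2) give $|X_i|\lesssim\gamma^K|x_i|\le a_i$. Also $1/w_i\lesssim\gamma^K|x_i|\le a_i$. Therefore $|Z_i|\lesssim a_i^2$, and
$$|\ell_i|\lesssim a_i^4 . \tag{5}$$

Take $\epsilon=R^{-c'}$. We choose $c'>0$ so small that every power of $\epsilon$ lost in the finitely many comparisons below is at least $R^{-1/(100n)}$. We may assume that $R$ is large, by enlarging $C$.

Let $Q$ be the round-$0$ out-neighborhood of a client with $|x_i^0|\ge R$. Then $|Q|=k+1$. By (3), $a_j^t\gtrsim R$ for all $j\in Q$ and $1\le t\le T$.

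Suppose that in a round $t\ge1$, client $i$ draws a non-hub $j$. Assume $\ell_j>\ell_i$; the other case is symmetric. The $k$ highest scores exceed $\ell_j$, so none of them belongs to $i$. At this draw, $i$ links to at most $k-1$ other clients. Hence one of those $k$ clients, say $j'$, is available. By (R3), $\ell_{j'}-\ell_j\le1/\epsilon$. Now (4) and (5) give
$$a_j^t\lesssim1,\qquad|\ell_j|\lesssim1. \tag{6}$$

At most $k$ clients are unavailable at this draw, so some $j''\in Q$ is available. By (4) and (R3),
$$R\lesssim|\ell_{j''}|\le2|\ell_i|+|\ell_j|+1/\epsilon .$$
Thus $|\ell_i|\gtrsim R$, and (5) gives $a_i^t\gtrsim R^{1/4}$. By (3), $a_j^{t'}\gtrsim R^{1/4}$ for all $t<t'\le T$. Client $j$ therefore cannot satisfy (6) again.

So each client is drawn as a non-hub in at most one of the rounds $1,\dots,T-1$. This proves the first claim.

By (3), all $|x_j^T|\gtrsim1$, and $|x_j^T|\gtrsim R$ for $j\in Q$. Hence $G(x^T)\gtrsim R^{1/n}$. Finally, (R1) gives $n|\bar x^T|=|\sum_iX_i^{T-1}|\gtrsim R$. Choosing $c$ small enough completes the proof. ∎

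**Lemma 4 (Hubs drain the weights).** *If rounds $t-n,\dots,t-1$ are hub rounds, then $G(w^t)\le C_k\delta_n$, where $C_k$ depends only on $k$.*

*Proof.* Fix $0\le j\le n$. The weight that used only backbone links during the last $j$ rounds has total mass $n(b/q)^j$. All other weight reached a hub through its last free link, and then followed between $0$ and $j-1$ backbone links. That weight is supported on at most $2k\sum_{l<j}b^l$ clients.

Let $w_{(i)}$ be the $i$-th largest weight. If $b=1$, take $j=\lceil i/(2k)\rceil-1$. Then $2kj<i$, so $w_{(i)}\le nq^{1-i/(2k)}$. Taking the geometric mean gives $G(w^t)\le q\delta_n$.

If $b\ge2$ and $i\ge4k$, choose $j$ with $b^j\le i/(4k)<b^{j+1}$. At least $i/2$ of the $i$ heaviest clients lie outside the support above. Since $(b/q)^j=b^{-\theta j}$,
$$w_{(i)}\le\frac{2n}i\Big(\frac{4kb}i\Big)^\theta .$$
This also holds for $i<4k$, because $w_{(i)}\le n/i$. Using $(n!)^{1/n}\ge n/e$, we get $G(w^t)\le2e(4ekb)^\theta n^{-\theta}$. ∎

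**Lemma 5 (Small weights cause growth).** *Let $V_t=G(x^t)^{-1/2}$, and let $H_t$ be the event that round $t$ is a hub round. There is $\Gamma\ge1$, independent of the state, such that $\mathbb E_tV_{t+1}\le\Gamma V_t$. Moreover,*
$$\mathbb E_t[V_{t+1}\mathbf 1_{H_t}]\le2\cdot16^kC_0\sqrt q\,\big(G(w^t)/\eta\big)^{K/2}\,V_t .$$

*Proof.* Put $W=(G(a)/G(NX))^{1/2}$. Since $G(a)\ge(\eta/G(w))^KG(x)$,
$$V_{t+1}\le\sqrt q\,W\,(G(w)/\eta)^{K/2}V_t .$$
Define
$$Y_i=\Big(\frac{a_i}{|(BX)_i|}\Big)^{1/2},\qquad Y=\max_{i,\ J\not\ni i}\Big(\frac{a_i}{|X_i+\sum_{j\in J}X_j|}\Big)^{1/2}.$$
The matrix $B$ is $\mathcal F_t$-measurable with unit diagonal, so Lemma 2 gives $\mathbb E_tY_i\le C_0$. Summing over the $n2^{n-1}\le4^n$ pairs $(i,J)$ gives $\mathbb E_tY\le4^nC_0$.

We always have $W\le Y$ and $G(w)\le1$. This proves the first claim.

On $H_t$, we have $(NX)_i=(BX)_i$ for the $n-2k$ non-hubs. Bound each hub's factor in $W$ using $Y=4^n\cdot4^{-n}Y$. The arithmetic–geometric mean inequality gives
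$$W\mathbf 1_{H_t}\le\frac{16^k}n\Big(\sum_{i=1}^nY_i+2k\,4^{-n}Y\Big).$$
The right side does not depend on which clients are hubs. Its expectation is at most $2\cdot16^kC_0$. ∎

**Proof of Theorem 1.** Take $C_*=64\,q\,256^{q}(1+\rho)C_k$.

*Step 1: one block.* Consider $T$ consecutive rounds, numbered from $0$, starting from any state with $G(x^0)>0$. Call round $t$ *productive* if $t>n$ and rounds $t-n,\dots,t$ are hub rounds. By Lemmas 4 and 5 and the choice of $C_*$,
$$\mathbb E_t[V_{t+1};\ t\text{ productive}]\le V_t/8 .$$
Let $\nu_t$ count the unproductive rounds before $t$. Then $4^{t-\nu_t}(2\Gamma)^{-\nu_t}V_t$ is a supermartingale, since $4\cdot\frac18+\frac\Gamma{2\Gamma}=1$.

Call the block *good* if the first conclusion of Lemma 3 holds. In a good block, $\nu_T\le(n+1)^2$. Therefore
$$\mathbb E_0[V_T;\ \text{good}]\le4^{-T}(8\Gamma)^{(n+1)^2}V_0 .$$
Fix $T$ so that the right side is at most $V_0/2$.

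*Step 2: escape from a large state.* Let $\mathcal G_j$ be the event that the first $j$ blocks are good. By Step 1, $\mathbb E_0[V_{jT};\mathcal G_j]\le2^{-j}V_0$.

Apply Lemma 3 with $R=G(x^{jT})=V_{jT}^{-2}$. Since $2c\le1$, Jensen's inequality gives
$$\mathbb P(\text{some block is not good}\mid\mathcal F_0)\le\sum_{j\ge0}C(2^{-j}V_0)^{2c}=C''G(x^0)^{-c}.$$

For $jT\le t<(j+1)T$, we also have $\mathbb E_0[V_t;\mathcal G_j]\le\Gamma^T2^{-j}V_0$. Hence $\sum_t(3/2)^{t/T}V_t$ is almost surely finite on $\bigcap_j\mathcal G_j$. Define
$$\mathcal D=\Big\{\liminf_{t\to\infty}\tfrac1t\log G(x^t)>0\Big\}.$$
The estimates are uniform in the starting time and history. So there is $R_0$ such that $\mathbb P(\mathcal D\mid\mathcal F_t)\ge\frac12$ whenever $G(x^t)\ge R_0$.

*Step 3: escape from every state.* Choose $R$ with $R^c\ge R_0$ and $CR^{-c}\le\frac12$. Let $\xi$ be the noise in client 1's last local step of round $t$. Then $n\bar x^{t+1}$ is the sum of $\eta\xi$, a term independent of $\xi$, and a term bounded by $\eta\rho$. Consequently,
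$$\mathbb P\big(\max_i|x_i^{t+1}|\ge R\mid\mathcal F_t\big)\ge\pi_0:=\mathbb P(\xi\ge nR/\eta+\rho)>0 .$$
Lemma 3 and Step 2 now give $\mathbb P(\mathcal D\mid\mathcal F_t)\ge\pi_0/4$ for every $t$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal D}$. Thus $\mathbb P(\mathcal D)=1$.

*Step 4: conclusion.* Fix any $T\ge2$, and apply Lemma 3 at each time $t\ge1$ with $R=G(x^t)$. On $\mathcal D$, the conditional failure probabilities are summable. Apply the conditional Borel–Cantelli lemma along each residue class modulo $T$. Only finitely many failures occur.

Hence $|\bar x^{t+T}|\ge G(x^t)^c$ for all large $t$, which gives exponential growth. Also, the upper density of non-hub rounds is at most $n/(T-1)$. Let $T\to\infty$. ∎

### A.3 Stability

The next lemma is the standard argument for stationary affine recursions (Brandt, 1986). Put $\Lambda(u)=1-\eta\kappa/(4n)$ for $u\le\frac12$, and $\Lambda(u)=(1+u)^K$ otherwise.

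**Lemma 6.** *Suppose $\eta\kappa\le1$ and $\min_iw_i^t\ge\omega_t>0$, where $(\omega_t)_{t\in\mathbb Z}$ is stationary, ergodic and independent of the samples. Put $u_t=\eta\kappa/\omega_t$. If $\mathbb E\log(1+u_0)<\infty$ and $\mathbb E\log\Lambda(u_0)<0$, the algorithm is stable.*

*Proof.* Each $z_i^{t+1}$ is a convex combination of the $Z_j^t$. Let $M_t=\max_i|z_i^t|$, and let $e_t$ be $\rho$ plus the largest $|\xi|$ of round $t$. Extend the i.i.d. sequence $(e_t)$ to negative times. By Lemma 1,
$$M_{t+1}\le\Lambda(u_t)M_t+(1+u_t)^Ke_t .$$
Unroll this inequality and shift time by $-t$. Then $M_t$ is stochastically dominated by
$$M_0\sup_{j\ge0}\prod_{l=1}^j\Lambda(u_{-l})+\sum_{j\ge1}(1+u_{-j})^Ke_{-j}\prod_{l=1}^{j-1}\Lambda(u_{-l}).$$
By the ergodic theorem, the products decay exponentially almost surely. The remaining factors grow subexponentially, since their logarithms have integrable positive parts. The dominating variable is therefore finite, and it does not depend on $t$. ∎

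**Proof of Theorem 2.** In case (c), apply Lemma 6 with $\omega_t=1$.

In case (a), any $m$ consecutive backbone rounds connect every ordered pair of clients, by base-$b$ expansion. So $w_i^t\ge nq^{-m}$ for $t\ge m$. For $t<m$, at least $b^t$ clients reach $i$, so $w_i^t\ge(b/q)^t\ge nq^{-m}$. Since $nq^{-m}\ge n^{-\theta}/q$, Lemma 6 applies with $\omega_t=n^{-\theta}/q$.

In case (b), we bound the weights through rumor spreading, an idea used by Kempe et al. (2003). Let $\tau$ be the time for a rumor to reach all clients from a fixed source. We claim that $\mathbb Eq^{5\tau/4}\le n^{\mathcal O_k(1)}$ for large $n$.

Suppose $r\le0.9n$ clients are informed, and expose their first links one at a time.

- If $r\le n^{1/3}$, all these links reach distinct new clients with probability at least $1-2r^2/(n-1)$.
- Otherwise, each link reaches a new client with probability at least $0.08$, until $r/50$ new clients have been reached. By Hoeffding's inequality, that number is reached with probability at least $1-e^{-0.007r}$.

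So each round multiplies $r$ by at least $1.02$, except with probability $o(1)$, uniformly in $r$. The time to exceed $0.9n$ is thus dominated by a sum of $\mathcal O(\log n)$ independent geometric variables $\tau'$. For large $n$, each has $\mathbb Eq^{5\tau'/4}\le2q^{5/4}$.

After that, some client remains uninformed for $j$ further rounds with probability at most $ne^{-0.9kj}$. Since $q^{5/4}\le2^{5k/4}<e^{0.9k}$, the claim follows.

Extend the i.i.d. graphs to negative times. Let $\tau_t$ be the least $j$ such that rounds $t-j,\dots,t-1$ connect every ordered pair. This sequence is stationary and ergodic, and $\mathbb P(\tau_t>j)\le n\mathbb P(\tau>j)$.

If $\tau_t\le t$, then $w_i^t\ge nq^{-\tau_t}$. Otherwise, self-loops give $w_i^t\ge q^{-t}$. So we may take $\omega_t=q^{-\tau_t}$. Then
$$\mathbb E\log\Lambda(u_0)\le-\frac{\eta\kappa}{4n}+\mathbb E\big[(Ku_0+1)\mathbf 1_{u_0>1/2}\big]\le-\frac{\eta\kappa}{4n}+2(K+2)(\eta\kappa)^{5/4}n^{\mathcal O_k(1)} .$$
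This is negative when $\eta\kappa\le n^{-C}$ with $C$ large enough. ∎

Corollary 1 follows by combining Theorem 1 with parts (a) and (b) of Theorem 2.

### A.4 Balanced selection

**Lemma 7.** *For every vector of scores, the eigenvalues of $S$ on $\mathbf 1^\perp$ lie in $[-1,0]$.*

*Proof.* We use the classical positivity of the kernel $\min(\cdot,\cdot)$. Put $u_i=e^{2\beta\ell_i}$ and $U=\max_iu_i$. Then
$$E_{ij}=\frac{\max(u_i,u_j)}{\sqrt{u_iu_j}}=\frac{U-\min(U-u_i,U-u_j)}{\sqrt{u_iu_j}} .$$
The matrix of minima is the Gram matrix of the indicators of the intervals $[0,U-u_i]$. Hence $S=DED$ is a rank-one matrix minus a positive semidefinite matrix. It therefore has at most one positive eigenvalue, counted with multiplicity. That eigenvalue is $1$, with eigenvector $\mathbf 1$. All eigenvalues are at least $-1$ because $S$ is stochastic. ∎

**Proof of Theorem 3(a).** A uniform permutation has $\mathbb E\Pi y=0$ for $y\perp\mathbf 1$. By independence,
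$$\mathbb E\|Ny\|^2=q\|y\|^2+2s\,y^\top Sy+s(s-1)\|Sy\|^2 .$$
On an eigenvector with eigenvalue $-\mu\in[-1,0]$, the factor is $q-2s\mu+s(s-1)\mu^2$. This is convex in $\mu$, with endpoint values $q$ and $q+s(s-3)$. ∎

**Proof of Theorem 3(b).** Here $w_i^t=1$. Write the local SAM gradient as
$$g_{i,l}=\nabla f_i(z_{i,l})+\zeta_{i,l}+e_{i,l},$$
where $\zeta_{i,l}$ is the sampling error at the unperturbed point. The $\zeta_{i,l}$ are orthogonal martingale differences with variance at most $\sigma_l^2$. Assumption 1 gives $\|e_{i,l}\|\le L\rho$.

We have $c_{j,l}\le c_{K,l}$ and $\frac{K-l}Kc_{K,0}\le c_{K,l}\le c_{K,0}$. It follows that $c_{K,0}\le2\kappa/K$ and $\sum_lc_{K,l}^2\le2\kappa^2/K$.

Put $\varsigma^2=\sigma_l^2/K+\sigma_g^2+L^2\rho^2$, and define
$$\Phi_t=\mathbb E\|\nabla f(\bar x^t)\|^2,\qquad \Xi_t=\frac1n\sum_i\mathbb E\|x_i^t-\bar x^t\|^2,\qquad U_t=\max_{j\le K}\frac1n\sum_i\mathbb E\|z_{i,j}-x_i^t\|^2 .$$
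Let $\Phi,\Xi,U$ be their averages over $t<T$.

*Local drift.* Separate the noise in (1) and apply Jensen's inequality to the rest:
$$U_t\le4h^2\sigma_l^2/K+8h^2\big(L^2U_t+L^2\Xi_t+\Phi_t+\sigma_g^2+L^2\rho^2\big).$$
Since $8h^2L^2\le\frac12$, this gives $U_t\le16h^2(L^2\Xi_t+\Phi_t+\varsigma^2)$.

*Disagreement.* Condition on local training and apply part (a) to each coordinate:
$$\Xi_{t+1}\le\lambda\big(\sqrt{\Xi_t}+\sqrt{U_t}\big)^2\le(1-p)\Xi_t+\lambda U_t/p .$$
Since $\Xi_0=0$, summing gives $\Xi\le\lambda U/p^2$. As $\lambda+p^2\le1$, we get $\Xi+U\le U/p^2$. Insert the drift bound and use $hL\le p/16$:
$$L^2(\Xi+U)\le\Phi/15+18(hL/p)^2\varsigma^2 . \tag{7}$$

*Descent.* Mixing preserves the average. By (1),
$$\bar x^{t+1}=\bar x^t-h\big(\nabla f(\bar x^t)+r_t+\zeta_t\big),\qquad \zeta_t=\frac1{n\kappa}\sum_{i,l}c_{K,l}\zeta_{i,l}.$$
Here $\zeta_t$ has conditional mean zero and $\mathbb E\|\zeta_t\|^2\le2\sigma_l^2/(nK)$. The remainder $r_t$ is a weighted average of the vectors $\nabla f_i(z_{i,l})-\nabla f_i(\bar x^t)+e_{i,l}$. Thus $\mathbb E\|r_t\|^2\le3L^2(U_t+\Xi_t+\rho^2)$.

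Smoothness, Young's inequality and $hL\le1/16$ give
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-0.4h\Phi_t+0.6h\,\mathbb E\|r_t\|^2+\frac{3Lh^2\sigma_l^2}{nK}.$$
Average over $t$ and apply (7):
$$0.28\,\Phi\le\frac\Delta{hT}+\frac{3Lh\sigma_l^2}{nK}+33\Big(\frac{hL}p\Big)^2\varsigma^2+1.8L^2\rho^2 .$$
Divide by $0.28$, and use $(hL/p)^2\le1/256$ for the part of $\varsigma^2$ that contains $\rho$. This proves the bound. Corollary 2 follows by substituting the stated $h$ and $\rho$. ∎
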